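# MODELS OF INDEPENDENT LATENT COMPONENTS FOR NONNEGATIVE MATRIX FACTORIZATION WITH β-DIVERGENCE: EXISTENCE AND INFORMATION BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

EM algorithms for nonnegative matrix factorization with β-divergence have been derived from models of independent latent components for β = 0, 1 and 2. This paper determines all β for which such a model exists. We consider $K\ge2$ components, each governed by one term of the factorization and carrying finite information about it, combined by any parameter-free rule. A model exists if and only if $\beta\le1$ or $\beta=2$. For $\beta<1$ we find the least information that the components must carry, up to constants depending on β and $K$. It follows that 0, 1 and 2 are the only values for which, at a fixed dispersion, the local speed of EM in such a model can stay bounded away from zero under rescaling of the data. Speed is measured by expected information, with one factor fixed.

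## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) [1] approximates a nonnegative matrix $\mathbf Y$ by a product $\mathbf{HU}$, that is, by a sum of $K$ nonnegative terms of rank one. In source separation, each term is meant to describe one of several independent sources. The fit is often measured by a β-divergence. This family contains the Euclidean distance ($\beta=2$), the generalized Kullback-Leibler (KL) divergence ($\beta=1$) and the Itakura-Saito divergence ($\beta=0$).

Multiplicative algorithms cover the whole family. Nakano et al. [2] and Févotte and Idier [3] used auxiliary functions to obtain updates that never increase the objective, for any real β.

The interpretation by independent sources is less complete. Févotte and Cemgil [4] expressed the cases $\beta=0,1,2$ as maximum likelihood estimation in *composite models*, where each observation is formed from $K$ independent latent components. They derived expectation maximization (EM) algorithms from these models; see also [5, 6]. Nakano et al. [2] noted that this approach had reached only those three values, and found it slower than their algorithm in experiments with $\beta=0$ and $\beta=2$.

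For other β outside $(1,2)$, the divergence is the negative log-likelihood of a Tweedie law [7, 8, 9], a fact used in recent NMF algorithms [10]. That description supplies no independent components. Composite models with stable components are also known [11, 12], but they lead to other objectives. To our knowledge, it has not been determined whether the three classical values are the only possible ones, or whether better components could remove the slowness of EM.

This paper answers both questions for composite models with $K\ge2$ components of finite information. Such models exist exactly when $\beta\le1$ or $\beta=2$, which includes the value $\beta=0.5$ used in audio. For $\beta<1$, let $m$ be the signal-to-noise ratio of an observation made from equally strong components. The observation carries information $m$ about its log-mean. We show that the components must carry information of order $m+m^{1/K}$ each, in geometric mean, and that this order is attained. The term $m^{1/K}$ makes EM slow when $m$ is small, and it explains why the three classical values are exceptional.

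The link between less informative complete data and faster EM is classical [13, 14, 15]. Our lower bounds combine data processing, as in Stam's inequality [16], with higher derivatives, as in Bhattacharyya's bounds [17]. Our construction is related to Bernoulli factories [18], including those based on Poisson processes [19]. A factory can request more samples as it runs, whereas each component here must be drawn in advance, without knowledge of the others.

Section 2 recalls the statistical formulation of NMF. Section 3 reviews the conventional algorithms and defines composite models. Section 4 proves the existence theorem and the information bounds, and Section 5 applies them to convergence speed.

## 2. NONNEGATIVE MATRIX FACTORIZATION WITH β-DIVERGENCE

Given $\mathbf Y=(Y_{\omega,t})_{\Omega\times T}$, NMF minimizes

$$\sum_{\omega,t}d_\beta\Big(Y_{\omega,t}\,\Big|\,\sum_{k=1}^K H_{\omega,k}U_{k,t}\Big),\qquad d_\beta(y|v)=\int_y^v (z-y)z^{\beta-2}\,dz, \tag{1}$$

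over nonnegative $\mathbf H$ and $\mathbf U$. We mostly consider a single entry, and write $x_k=H_{\omega,k}U_{k,t}>0$ and $v=\sum_kx_k$.

Fix a dispersion $\sigma^2>0$. The β-divergence is a negative log-likelihood with this dispersion if there are probability laws $\Pi_v$ on $\mathbb R$, for $v>0$, such that

$$\frac{d\Pi_v}{d\Pi_1}(y)=\exp\Big(\frac1{\sigma^2}\int_1^v(y-z)z^{\beta-2}\,dz\Big). \tag{2}$$

For $y>0$ the exponent equals $\{d_\beta(y|1)-d_\beta(y|v)\}/\sigma^2$. These are the Tweedie laws [7, 8, 9]. When they exist, they form a uniquely determined natural exponential family with mean $v$ and variance $V(v)=\sigma^2v^{2-\beta}$. Their cumulants and KL divergences satisfy

$$\kappa_1=v,\qquad \kappa_{l+1}=V\,\frac{d\kappa_l}{dv},\qquad \mathrm{KL}(\Pi_v\|\Pi_{v'})=\frac{d_\beta(v|v')}{\sigma^2}. \tag{3}$$

The signal-to-noise ratio is

$$m(v)=v^2/V(v)=v^\beta/\sigma^2 .$$

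For $\beta<1$, put $p=1-\beta$. Then $\Pi_v$ is the law of $p\sigma^2\sum_iw_i^p$, where $\{w_i\}$ is a Poisson process on $(0,\infty)$ with intensity

$$\frac{w^{\beta-1}e^{-(w/v)^p}}{\sigma^2\,\Gamma(1/p)}\,dw. \tag{4}$$

Indeed, both laws satisfy $-\frac{d}{dz}\log \mathbb E\,e^{-zY}=(v^{-p}+p\sigma^2z)^{-1/p}$ for $z\ge0$.

## 3. CONVENTIONAL ALGORITHMS

### 3.1. Multiplicative algorithms

The auxiliary function algorithm of [2, 3], denoted AUX, updates

$$\mathbf U\leftarrow\mathbf U\cdot\left(\frac{\mathbf H^T(\mathbf Y\cdot(\mathbf{HU})^{\beta-2})}{\mathbf H^T(\mathbf{HU})^{\beta-1}}\right)^{\varphi(\beta)}, \tag{5}$$

and symmetrically for $\mathbf H$. The dot, the quotient and the powers act entrywise. We only need the range $\beta\le1$, where $\varphi(\beta)=1/(2-\beta)$.

### 3.2. EM-based algorithms

The models of [4] use independent components $C_1,\dots,C_K$ as follows. The last column gives the Fisher information of $C_k$ about $x_k$.

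| β | Law of $C_k$ | Observation | Information |
|---|---|---|---|
| 2 | Gaussian, mean $x_k$, variance $\sigma^2/K$ | $\sum_kC_k$ | $K/\sigma^2$ |
| 1 | Poisson, mean $x_k/\sigma^2$ | $\sigma^2\sum_kC_k$ | $1/(\sigma^2x_k)$ |
| 0 (with $\sigma^2=1$) | circular complex Gaussian, variance $x_k$ | $\lvert\sum_kC_k\rvert^2$ | $1/x_k^2$ |

If $Y$ is a plain sum of independent components, then $V(\sum_kx_k)$ is a sum of functions of the separate $x_k$. For $K\ge2$ this forces $\beta\in\{1,2\}$. Every other β therefore needs a nonlinear observation, as $\beta=0$ already does.

**Definition.** A *composite model* for $(\beta,\sigma^2,K)$ consists of families of laws $(P_{k,x})_{x>0}$ on standard Borel spaces, $k=1,\dots,K$, and a possibly randomized *mixing rule* that produces $Y$ from $(C_1,\dots,C_K)$. The rule does not depend on the parameters. We require that, for all positive $x_1,\dots,x_K$,

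$$C_k\sim P_{k,x_k}\ \text{independently}\quad\Longrightarrow\quad Y\sim\Pi_{x_1+\dots+x_K}.$$

Put

$$D_k(x,x')=\mathrm{KL}(P_{k,x}\|P_{k,x'}),\qquad I_k(x)=\limsup_{x'\to x}\frac{2D_k(x,x')}{(x'-x)^2}.$$

The model is *regular* if all these quantities are finite. For smooth families, $I_k$ is the Fisher information.

One could equivalently require $Y$ to be a measurable function of a sum of independent random vectors. To see this, attach the randomness of the rule to $C_1$, and encode $C_k$ as a point on the $k$-th axis of $\mathbb R^K$.

In a regular model the laws $P_{k,x}$, $x>0$, are mutually absolutely continuous. At current parameters $\tilde x_k$ with sum $\tilde v$, Jensen's inequality gives the usual EM bound, almost surely:

$$\frac{d_\beta(Y|v)-d_\beta(Y|\tilde v)}{\sigma^2}\le\sum_k\mathbb E_{\tilde x}\Big[\log\frac{dP_{k,\tilde x_k}}{dP_{k,x_k}}(C_k)\,\Big|\,Y\Big]. \tag{6}$$

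The right-hand side separates the $x_k$ and has mean $\sum_kD_k(\tilde x_k,x_k)$. Regularity thus makes the E-step integrable. It excludes degenerate choices such as $C_k=x_k$, for which EM cannot move.

## 4. COMPOSITE MODELS FOR GENERAL β

Throughout, $K\ge2$. Our main results are the following two theorems.

**Theorem 1.** *For every $\sigma^2>0$, a regular composite model exists if and only if $\beta\le1$ or $\beta=2$.*

**Theorem 2.** *Let $\beta<1$. There are positive constants $c_1,c_2$, depending only on β and $K$, such that the following hold for every $\sigma^2>0$.*

*(a) Every regular composite model satisfies, for all $x>0$,*

$$\Big(\prod_{k}x^2I_k(x)\Big)^{1/K}\ge c_1\big(m(x)+m(x)^{1/K}\big).$$

*(b) There is a regular composite model, with the same family of laws for all $k$, such that for all $x>0$,*

$$x^2I_k(x)\le c_2\big(m(x)+m(x)^{1/K}\big).$$

Lemmas 1 and 2 give the lower bounds. Lemmas 3 to 6 build, from independent components, a coin whose bias depends only on the sum of their parameters. Such coins will generate the process (4).

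We use standard properties of the KL divergence: data processing, the chain rule, additivity over countable products, and $\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(f\|f')$ for densities $f,f'$. We also use the thinning, marking and mapping theorems for Poisson processes [20].

**Lemma 1.** *Every composite model satisfies $x^2I_k(x)\ge m(x)$. If $\beta>2$, then $P_{k,x}$ and $P_{k,x'}$ are mutually singular whenever $x\ne x'$.*

*Proof.* Fix the other parameters, with sum $w>0$. The other components and the mixing rule form a Markov kernel that sends $P_{k,x}$ to $\Pi_{x+w}$ for every $x$. By (3),

$$D_k(x,x')\ge d_\beta(x+w\,|\,x'+w)/\sigma^2 .$$

Letting $w\to0$ and then $x'\to x$ gives $I_k(x)\ge x^{\beta-2}/\sigma^2$.

Now let $\beta>2$ and $w\to\infty$. The variances of $\Pi_{x+w}$ and $\Pi_{x'+w}$ tend to zero, while their means differ by $x'-x$. By Chebyshev's inequality, their total variation distance tends to 1. A kernel cannot increase this distance, so $P_{k,x}$ and $P_{k,x'}$ are at distance 1. □

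The second bound varies all the parameters at once.

**Lemma 2.** *Let $\beta<1$. There is $c=c(\beta,K)>0$ such that every regular composite model satisfies*

$$\prod_kI_k(x_k)\ge c\,v^{-2K}\min\{1,m(v)\},\qquad v=\sum_kx_k .$$

*Proof.* Fix a positive integer $n$. Put $F(v)=\mathbb E_vY^n$ and $g=\mathbb E[Y^n|C_1,\dots,C_K]$. The function $g$ does not depend on the parameters. Let $f_k,f_k'$ be densities of $P_{k,x_k}$ and $P_{k,x_k+\epsilon}$ with respect to a common measure. By independence, the $K$-th forward difference of $F$ is

$$\Delta_\epsilon^KF(v)=\int g\prod_k(f_k'-f_k).$$

Write $f_k'-f_k=(\sqrt{f_k'}-\sqrt{f_k})(\sqrt{f_k'}+\sqrt{f_k})$ and apply the Cauchy-Schwarz inequality. Since $(\sqrt{f_k'}+\sqrt{f_k})^2\le2(f_k'+f_k)$ and $g^2\le\mathbb E[Y^{2n}|C_1,\dots,C_K]$,

$$\big(\Delta_\epsilon^KF(v)\big)^2\le\prod_kD_k(x_k,x_k+\epsilon)\cdot2^K\sum_{j=0}^K\binom Kj\mathbb E_{v+j\epsilon}Y^{2n}.$$

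Dividing by $\epsilon^{2K}$ and letting $\epsilon\downarrow0$ gives

$$F^{(K)}(v)^2\le2^K\,\mathbb E_vY^{2n}\prod_kI_k(x_k). \tag{7}$$

By (3), $\kappa_l=v^lm(v)^{1-l}\prod_{i=1}^{l-2}(1+ip)$. Expressing moments through cumulants, we obtain

$$\mathbb E_vY^n=v^n\sum_{j=0}^{n-1}\alpha_{n,j}\,m(v)^{-j}, \tag{8}$$

where the $\alpha_{n,j}$ are positive and depend only on $n$, $j$ and β. The exponents of $v$ in (8) are $n-j\beta\ge\min\{n,\,1+(n-1)p\}$. Choose $n$ so that they are all at least $K$. Termwise differentiation then gives $F^{(K)}(v)\ge v^{-K}F(v)$.

Finally, by (8), the ratio $(\mathbb E_vY^n)^2/\mathbb E_vY^{2n}$ is bounded below by a positive constant when $m\ge1$. When $m\le1$, it is bounded below by a constant times $m^{2-2n}/m^{1-2n}=m$. Substitution into (7) completes the proof. □

We turn to the construction. Fix $\beta<1$ and set

$$q=Kp,\qquad r=\lceil q\rceil+1,\qquad\Lambda=2^q+2,\qquad h_b(t)=\exp(-bt^{-q})\quad(1\le b\le2^q).$$

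With $h_b(0)=0$, the function $h_b$ is smooth on $[0,\infty)$, and all its derivatives vanish at 0.

The mixing rule will need the same Poisson number of samples from every component, although the components are independent. The next lemma arranges this, and is the source of the exponent $1/K$ in the upper bound. For $N$ Poisson with mean μ, let $\mathrm{Root}(\mu)$ be the law on the nonnegative integers defined by $\mathbb P(L\ge n)=\mathbb P(N\ge n)^{1/K}$.

**Lemma 3.** *The minimum of $K$ independent $\mathrm{Root}(\mu)$ variables is Poisson with mean μ. The mean of $\mathrm{Root}(\mu)$ is at most $c(\mu+\mu^{1/K})$, where $c$ depends only on $K$.*

*Proof.* The first claim follows by multiplying tail probabilities. The mean is $\sum_{n\ge1}\mathbb P(N\ge n)^{1/K}$, and $\mathbb P(N\ge n)\le\mu^n/n!$. For $\mu\le1$, the sum is at most $\mu^{1/K}\sum_n(n!)^{-1/K}$. For $\mu>1$, the terms with $n\le2e\mu$ contribute at most $2e\mu$, and each later term is at most $2^{-n/K}$. □

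The next lemma will ensure that our acceptance probabilities lie in $[0,1]$. For functions of $t>0$, write $f\preceq g$ if $g-f$ is the Laplace transform of a nonnegative measure on $[0,\infty)$. The functions $f\succeq0$ are closed under sums, products and convergent series. For $\gamma>0$, the power $t^{-\gamma}$ is the transform of the density $y^{\gamma-1}/\Gamma(\gamma)$. As in Pólya's theorem on positive forms [21], we make coefficients nonnegative by multiplying by a suitable positive series.

**Lemma 4.** *There are $R,M>0$, depending only on β and $K$, such that the operator $\mathcal T=1+R^{-1}d/dt$ satisfies*

$$0\preceq e^{\Lambda t^{-q}}\,\mathcal T^jh_b(t)\preceq Me^{\Lambda t^{-q}}\qquad(0\le j\le rK,\ \ 1\le b\le2^q).$$

*Proof.* Put $z=t^{-q}$ and $\xi=\Lambda-b\in[2,\Lambda-1]$. By induction, $h_b^{(i)}=F_ih_b$ for $i\ge1$, where

$$F_i=\sum_{l=1}^ic_{i,l}\,b^l\,t^{-i-lq},\qquad c_{i,i}=q^i,$$

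and the $c_{i,l}$ do not depend on $b$. Hence

$$e^{\Lambda z}\,\mathcal T^jh_b=e^{\xi z}\Big(1+\sum_{i=1}^j\binom jiR^{-i}F_i\Big). \tag{9}$$

We first find $M_2$ such that $(M_2+F_i)e^{\xi z}\succeq0$ for all $1\le i\le rK$ and all $b$. For $i=1$ any $M_2\ge0$ works, since $F_1\succeq0$.

Let $i\ge2$. All the exponents $i+lq$ exceed $q$. The largest exceeds $2q$ and has coefficient at least $q^i$. The inverse Laplace transform of $F_i-z^2$, divided by $y^{q-1}$, is therefore bounded below on $(0,\infty)$, uniformly in $b$. Thus $F_i-z^2+M_1z\succeq0$ for some $M_1>0$. Moreover,

$$(M_2-M_1z+z^2)e^{\xi z}=\sum_{n\ge0}\frac{\xi^{n-2}}{n!}\big(M_2\xi^2-M_1\xi n+n(n-1)\big)z^n .$$

For large $M_2$ all these coefficients are nonnegative, uniformly in ξ. Adding $(F_i-z^2+M_1z)e^{\xi z}$ gives $(M_2+F_i)e^{\xi z}\succeq0$.

Now choose $R$ so that $M_2\{(1+1/R)^{rK}-1\}\le1$. The bracket in (9) is then a nonnegative combination of 1 and the functions $M_2+F_i$. This proves the lower bound.

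For the upper bound, choose an integer $n$ such that every power $t^{-\gamma}$ in $F_1,\dots,F_{rK}$ has $q<\gamma\le nq$. Comparing densities gives $t^{-\gamma}\preceq c(z+z^n)\preceq c(1+n!)e^z$ for a constant $c$. Also $1\preceq e^z$. The bracket in (9) is therefore $\preceq Me^z$ for some $M$, and $e^{(\xi+1)z}\preceq e^{\Lambda z}$. □

Let $W$ be the measure whose Laplace transform is $e^{\Lambda t^{-q}}$. By Lemma 4 and the uniqueness of Laplace transforms, there are functions $f_{j,b}:[0,\infty)\to[0,1]$ such that

$$\int f_{j,b}(y)\,e^{-\Lambda t^{-q}-ty}\,W(dy)=\frac{\mathcal T^jh_b(t)}M\qquad(t>0). \tag{10}$$

Termwise inversion of (9) expresses $f_{j,b}(y)$ as a ratio of series, so it is measurable in $(b,y)$.

We next produce the probability law that appears in (10). A *block* with parameter $t\ge0$ consists of the following data, drawn independently for each $i\in\mathbb Z$:

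- a number $L_i\sim\mathrm{Root}\big(\Lambda\int_{2^i}^{2^{i+1}}y^{q-1}dy/\Gamma(q)\big)$;
- $L_i$ independent copies of $\min\{\max\{E,2^i\},2^{i+1}\}$, where $E$ is exponential with rate $t$, and $E=\infty$ if $t=0$.

Let $B_t$ be the law of a block.

In the divergence estimates below, the ratio of the two parameters lies in $[1/\rho,\rho]$ for an arbitrary fixed $\rho>1$, and δ is the absolute value of its logarithm. The constants in $\lesssim$, and a constant $c>0$ that may change from line to line, depend only on β, $K$ and ρ. We compute KL divergences by integrating $d_1$, and use

$$d_1(\alpha|\alpha')\le\tfrac12\max\{\alpha,\alpha'\}\log^2(\alpha'/\alpha). \tag{11}$$

This follows from $e^\ell-1-\ell\le\frac12\ell^2\max\{1,e^\ell\}$.

**Lemma 5.** *(i) From $K$ independent blocks with parameters $t_k\ge0$ and $t=\sum_kt_k>0$, a parameter-free rule produces a variable $Z$ with law $e^{-\Lambda t^{-q}-ty}W(dy)$.*

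*(ii) For $t,t'>0$, we have $\mathrm{KL}(B_t\|B_{t'})\lesssim\delta^2(t^{-q}+t^{-p})$.*

*Proof.* (i) For each $i$, let $N_i$ be the minimum of the $K$ numbers $L_i$. Draw $N_i$ independent points in $(2^i,2^{i+1})$ with density proportional to $y^{q-1}$. By Lemma 3, all these points together form a Poisson process with intensity $\Lambda y^{q-1}dy/\Gamma(q)$.

Keep the $l$-th point $y$ of interval $i$ if the $l$-th sample for that interval exceeds $y$ in every block. This happens with probability $e^{-ty}$, independently for different points. The expected number of kept points is $\Lambda t^{-q}<\infty$. Their sum $Z$ satisfies

$$\mathbb E\,e^{-zZ}=\exp\{\Lambda(t+z)^{-q}-\Lambda t^{-q}\},$$

which identifies its law.

(ii) Consider one sample for interval $i$. Rescale the interval to $[1,2]$ and put $z_i=2^it$. The law of the sample has three parts:

| Part | Mass or density | Bound under either parameter | Absolute log-ratio |
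|---|---|---|---|
| atom at 1 | $1-e^{-z_i}$ | $\lesssim z_i$ | $\lesssim\delta e^{-cz_i}$ |
| $1<y<2$ | $z_ie^{-z_iy}$ | $\lesssim z_ie^{-cz_i}$ | $\lesssim\delta(1+z_i)$ |
| atom at 2 | $e^{-2z_i}$ | $\le e^{-cz_i}$ | $\lesssim\delta z_i$ |

The first row uses $d\log(1-e^{-z})/d\log z=z/(e^z-1)\le e^{-z/2}$. By (11), the divergence of one sample is $\lesssim\delta^2z_ie^{-cz_i}$. The law of $L_i$ does not depend on $t$. The chain rule, Lemma 3 and $q/K=p$ therefore give

$$\mathrm{KL}(B_t\|B_{t'})\lesssim\delta^2\sum_i(2^{iq}+2^{ip})z_ie^{-cz_i}=\delta^2\sum_i\big(t^{-q}z_i^{q+1}+t^{-p}z_i^{p+1}\big)e^{-cz_i}.$$

For $\gamma>0$, the dyadic sum $\sum_iz_i^\gamma e^{-cz_i}$ is bounded uniformly in $t$. This proves (ii). □

Blocks carry too much information when their parameter is small. We therefore let a weak component usually report only a count. A *packet* with parameter $\tau>0$ is drawn as follows. Run a Poisson process of rate $R$ on $[0,\tau]$.

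- If it has fewer than $r$ points, let $n$ be their number and put $t=0$.
- Otherwise put $n=r$, and let $t$ be the time remaining after the $r$-th point.

The packet consists of $n$ and a block drawn from $B_t$. It does not contain $t$. Let $Q_\tau$ be its law.

**Lemma 6.** *(i) For each $b\in[1,2^q]$, there is a parameter-free rule that, given $K$ independent packets with parameters $\tau_k$, accepts with probability $h_b(\sum_k\tau_k)/M$.*

*(ii) We have $\mathrm{KL}(Q_\tau\|Q_{\tau'})\lesssim\delta^2\min\{\tau,\tau^{-p}\}$.*

*Proof.* Put $\pi_n(\tau)=e^{-R\tau}(R\tau)^n/n!$ and $\gamma_r(y)=R^ry^{r-1}e^{-Ry}/(r-1)!$.

(i) Let $f$ be smooth on $[0,\infty)$ and let $z\ge0$. Taylor's formula with integral remainder, applied to $\tau\mapsto e^{R\tau}f(z+\tau)$, gives

$$f(z+\tau)=\sum_{n<r}\pi_n(\tau)\,\mathcal T^nf(z)+\int_0^\tau\gamma_r(\tau-t)\,\mathcal T^rf(z+t)\,dt=\mathbb E\big[\mathcal T^nf(z+t)\big],$$

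where $(n,t)$ is distributed as in a packet. Apply this identity once for each packet. With $j=\sum_kn_k\le rK$, we get

$$h_b\Big(\sum_k\tau_k\Big)=\mathbb E\Big[\mathcal T^jh_b\Big(\sum_kt_k\Big)\Big]. \tag{12}$$

If every $n_k<r$, the rule rejects. In this case $\sum_kt_k=0$ and $\mathcal T^jh_b(0)=0$. Otherwise $\sum_kt_k>0$ almost surely. The rule then produces $Z$ by Lemma 5 and accepts with probability $f_{j,b}(Z)$. By (10), the conditional probability of acceptance given all $(n_k,t_k)$ is $\mathcal T^jh_b(\sum_kt_k)/M$ in both cases. Now (12) proves (i).

(ii) On the events $n<r$, the block has law $B_0$ under both parameters. By (11), the event $n=0$ contributes $\lesssim\delta^2\tau^2e^{-c\tau}$. Each event $1\le n<r$ contributes $\lesssim\delta^2(1+\tau)^2\tau^ne^{-c\tau}$.

On the event $n=r$, the measure to be compared is $\int_0^\tau\gamma_r(\tau-t)B_t\,dt$. Put $\tau_0=\min\{\tau,\tau'\}/3$. Let $\psi:[0,\tau]\to[0,\tau']$ be the increasing bijection that equals $t$ on $[0,\tau_0]$, equals $t+\tau'-\tau$ on $[\tau-\tau_0,\tau]$, and is affine in between. Set

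$$g(t)=\gamma_r(\tau-t),\qquad\tilde g(t)=\gamma_r(\tau'-\psi(t))\,\psi'(t).$$

The two measures are $\int_0^\tau g(t)B_t\,dt$ and $\int_0^\tau\tilde g(t)B_{\psi(t)}\,dt$. By the log-sum inequality, the contribution of $n=r$ is at most

$$\int_0^\tau d_1\big(g(t)|\tilde g(t)\big)\,dt+\int_0^\tau g(t)\,\mathrm{KL}(B_t\|B_{\psi(t)})\,dt. \tag{13}$$

The first integrand vanishes for $t>\tau-\tau_0$. Elsewhere, $\tau-t$ and $\tau'-\psi(t)$ lie in $[\tau_0,\max\{\tau,\tau'\}]$ and differ by at most $|\tau'-\tau|\lesssim\delta\tau$. Also $|\log\psi'|\le|\tau'-\tau|/\tau_0\lesssim\delta$. Hence

$$|\log(\tilde g/g)|\lesssim\delta(1+\tau),\qquad\max\{g,\tilde g\}\lesssim\tau^{r-1}e^{-c\tau}.$$

By (11), the first integral in (13) is $\lesssim\delta^2(1+\tau)^2\tau^re^{-c\tau}$.

The second integrand vanishes for $t<\tau_0$. Elsewhere, $t$ and $\psi(t)$ lie in $[\tau_0,\max\{\tau,\tau'\}]$, and $|\log(\psi(t)/t)|\lesssim\delta$. We also have $\int_0^\tau g\lesssim\min\{\tau^r,1\}$. Lemma 5(ii), with $3\rho$ in place of ρ, shows that the second integral is

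$$\lesssim\delta^2\min\{\tau^r,1\}(\tau^{-q}+\tau^{-p}).$$

Since $r\ge q+1$ and $q>p$, each of these contributions is $\lesssim\delta^2\min\{\tau,\tau^{-p}\}$. □

We can now prove the theorems.

*Proof of Theorem 2.* (a) By Lemma 1, the geometric mean is at least $m(x)$. By Lemma 2 with all $x_k=x$, and since $m(Kx)=K^\beta m(x)$, it is also at least a constant times $\min\{1,m(x)\}^{1/K}$. Use the first bound when $m(x)\ge1$ and the second when $m(x)\le1$.

(b) Let η be the positive stable law with Laplace transform $\exp(-z^{1/K})$. Its moments of all real orders below $1/K$ are finite [22]. Since $-\beta/q<p/q=1/K$, the constant $J=\int s^{-\beta/q}\eta(ds)$ is finite. For $i\in\mathbb Z$, put

$$\mu_i=\frac{MJ}{\sigma^2\Gamma(1/p)}\int_{2^i}^{2^{i+1}}w^{\beta-1}\,dw .$$

*The components.* A component with parameter $x$ contains, independently for each $i\in\mathbb Z$, a $\mathrm{Root}(\mu_i)$ number of independent packets with parameter $x/2^i$. We call these its packets of level $i$.

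*The mixing rule.* Let $N_i$ be the least number of level-$i$ packets among the $K$ components. Draw $N_i$ independent points in $(2^i,2^{i+1})$ with density proportional to $w^{\beta-1}$. For the $l$-th point $w$, apply Lemma 6(i) with $b=(w/2^i)^q$ to the $l$-th level-$i$ packet of each component. The point is accepted with probability

$$h_b(v/2^i)/M=e^{-(w/v)^q}/M .$$

Different points use different packets. By Lemma 3, the accepted points of all levels therefore form a Poisson process with intensity

$$\frac{J\,w^{\beta-1}e^{-(w/v)^q}}{\sigma^2\Gamma(1/p)}\,dw .$$

Move each accepted point $w$ to $wS^{-1/q}$, with an independent $S$ of law $J^{-1}s^{-\beta/q}\eta(ds)$ for each point. The change of variable contributes a factor $s^{\beta/q}$, so the new intensity is

$$\frac{w^{\beta-1}}{\sigma^2\Gamma(1/p)}\int e^{-s(w/v)^q}\eta(ds)\,dw=\frac{w^{\beta-1}e^{-(w/v)^p}}{\sigma^2\Gamma(1/p)}\,dw .$$

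This is (4). The rule outputs $Y=p\sigma^2\sum w^p$, summed over the moved points, and so $Y\sim\Pi_v$.

*The information.* Put $\tau_i=x/2^i$. Then $\mu_i$ equals $m(x)\tau_i^{-\beta}$ times a constant depending only on β and $K$. The laws of the packet numbers do not depend on $x$. By the chain rule and Lemmas 3 and 6(ii),

$$D_k(x,x')\lesssim\delta^2\sum_{i\in\mathbb Z}\big(m(x)\tau_i^{-\beta}+m(x)^{1/K}\tau_i^{-\beta/K}\big)\min\{\tau_i,\tau_i^{-p}\}.$$

Both β and $\beta/K$ lie in $(-p,1)$. The terms thus decay geometrically as $\tau_i$ moves away from 1 in either direction, and

$$D_k(x,x')\lesssim\log^2(x'/x)\,\big(m(x)+m(x)^{1/K}\big).$$

Since ρ was arbitrary, all the divergences are finite. Taking $\rho=2$ and letting $x'\to x$ gives the bound on $I_k$. □

*Proof of Theorem 1.* Regular models exist for $\beta<1$ by Theorem 2(b), and for $\beta=1,2$ by Section 3.2. For $\beta>2$, Lemma 1 excludes them.

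For $1<\beta<2$, the laws (2) do not exist. This is known [7, 8], and can be checked directly. By (3), the variance of $(Y-v)^2-V'(v)(Y-v)$ would be $V^2(2+V'')$. But $V''=\sigma^2(2-\beta)(1-\beta)v^{-\beta}$ tends to $-\infty$ as $v\to0$. □

## 5. COMPARISON OF CONVERGENCE SPEED

The experiments of [2] compare AUX with particular EM algorithms. The bounds above allow an analytical comparison with every regular composite model.

Fix $\mathbf H$ with positive entries and full column rank, and one positive column $\mathbf u$ of $\mathbf U$. The observations in different rows are independent. Put

$$\mathbf v=\mathbf{Hu},\qquad\lambda_{\omega,k}=H_{\omega,k}u_k/v_\omega,\qquad\mathbf G=\mathbf H^T\mathrm{diag}(v_\omega^{\beta-2})\,\mathbf H,$$

and define the diagonal matrices

$$\mathbf A_{\rm AUX}=\mathrm{diag}_k\Big(\frac{\sum_\omega v_\omega^\beta\lambda_{\omega,k}}{\varphi(\beta)\,u_k^2}\Big),\qquad\mathbf A_{\rm EM}=\mathrm{diag}_k\Big(\sigma^2\sum_\omega H_{\omega,k}^2I_k(H_{\omega,k}u_k)\Big).$$

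For either matrix $\mathbf A$, we call the smallest eigenvalue of $\mathbf A^{-1}\mathbf G$ the *speed*:

$$s(\mathbf u)=\min_{\mathbf z\ne0}\frac{\mathbf z^T\mathbf G\mathbf z}{\mathbf z^T\mathbf A\mathbf z}. \tag{14}$$

For AUX, differentiating (5) at the data $\mathbf y=\mathbf{Hu}$ gives the Jacobian $\mathbf{Id}-\mathbf A_{\rm AUX}^{-1}\mathbf G$. For EM, $\mathbf G/\sigma^2$ and $\mathbf A_{\rm EM}/\sigma^2$ are the expected information matrices of the observed and complete data. Thus $s_{\rm EM}$ is the standard measure of EM speed [13, 15], in its expected-information form. For smooth models, $1-s_{\rm EM}$ is the local rate of EM when (6) is averaged over data generated at $\mathbf u$. The statements below concern the quantity (14), and do not describe each individual data set.

**Theorem 3.** *Let $K\ge2$, and let $\mathbf H$ and $\mathbf u$ be as above.*

*(a) If $\beta\le1$, then for every $\sigma^2$ and every regular composite model,*

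$$s_{\rm EM}(\mathbf u)\le(2-\beta)\Big(\max_k\ell_k\Big)s_{\rm AUX}(\mathbf u),\qquad\ell_k=\frac{\sum_\omega v_\omega^\beta\lambda_{\omega,k}}{\sum_\omega v_\omega^\beta\lambda_{\omega,k}^\beta}\le\max_\omega\lambda_{\omega,k}^{1-\beta}.$$

*(b) If $\beta<1$, every regular composite model satisfies*

$$s_{\rm EM}(a\mathbf u)\le c_3\min\{1,m(a)^{1-1/K}\}\qquad(a>0).$$

*The model of Theorem 2(b) satisfies the reverse inequality with a constant $c_4>0$. Both constants depend only on β, $K$, $\mathbf H$ and $\mathbf u$. In contrast, $s_{\rm AUX}(a\mathbf u)$ does not depend on $a$.*

*Proof.* (a) By Lemma 1,

$$(\mathbf A_{\rm EM})_{k,k}\ge u_k^{-2}\sum_\omega v_\omega^\beta\lambda_{\omega,k}^\beta=\frac{(\mathbf A_{\rm AUX})_{k,k}}{(2-\beta)\ell_k}.$$

Insert this into (14). The bound on $\ell_k$ follows from $\lambda=\lambda^\beta\lambda^{1-\beta}$.

(b) Replacing $\mathbf u$ by $a\mathbf u$ multiplies both $\mathbf G$ and $\mathbf A_{\rm AUX}$ by $a^{\beta-2}=\sigma^2a^{-2}m(a)$. This proves the last claim.

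Apply Lemma 2 to the first row of $\mathbf H$. For some $k$, the value $I_k(aH_{1,k}u_k)$ is at least a constant times $a^{-2}\min\{1,m(a)\}^{1/K}$. By Lemma 1, it is also at least a constant times $a^{-2}m(a)$. The $k$-th diagonal entry of $\mathbf A_{\rm EM}$ is therefore at least a constant times

$$\sigma^2a^{-2}\big(m(a)+m(a)^{1/K}\big). \tag{15}$$

Taking the $k$-th coordinate vector in (14) gives the upper bound.

For the model of Theorem 2(b), every diagonal entry of $\mathbf A_{\rm EM}$ is at most a constant times (15). Since $\mathbf G$ is positive definite, the reverse inequality follows. □

For $\beta=0$, the number $\ell_k$ is the average share of component $k$. If these averages are equal, part (a) shows that the speed of every regular composite model is at most $2/K$ times that of AUX. For $\beta=0.5$, if no share exceeds $4/K$, the corresponding factor is $3/\sqrt K$. These bounds hold for every dispersion, so tuning $\sigma^2$ cannot avoid them. When one component dominates, part (a) does not rank the two methods.

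We can now characterize the three classical values.

**Corollary.** *Let $K\ge2$, and let $\mathbf H$ and $\mathbf u$ be as above. The following are equivalent.*

1. *$\beta\in\{0,1,2\}$.*
2. *For some fixed $\sigma^2$, a regular composite model satisfies $\inf_{a>0}s_{\rm EM}(a\mathbf u)>0$.*
3. *For some $\sigma^2$, there is a composite model in which each $C_k$ has a sufficient statistic with law (2), for the same β, with mean $x_k$ and some fixed dispersion $\sigma_k^2$.*

*Proof.* The models of Section 3.2 satisfy 3, and their speeds do not depend on $a$. So 1 implies 2 and 3.

A model as in 3 is regular by (3), with $x^2I_k(x)=x^\beta/\sigma_k^2$. Under either 2 or 3, Theorem 1 therefore gives $\beta\le1$ or $\beta=2$. Suppose that $\beta<1$ and $\beta\ne0$. Then $m$ takes arbitrarily small values, and Theorem 3(b) excludes 2. Under 3, Theorem 2(a) would bound $m^{1/K}$ by a constant times $m$, which fails as $m\to0$. □

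## 6. CONCLUSIONS

We showed that NMF with β-divergence has a regular model of $K\ge2$ independent components exactly when $\beta\le1$ or $\beta=2$. For $\beta<1$, the least information per component about its log-parameter is of order $m+m^{1/K}$ in geometric mean. Among these models, only those with $\beta=0,1,2$ can keep the speed (14) bounded away from zero at all scales with a fixed dispersion.

The model constructed here establishes existence and the optimal order of information. Its components are infinite arrays whose laws depend on $K$, and we have not obtained closed-form EM updates for it. The lower bounds do not cover dependent components, or latent models that change with the current iterate. Finding tractable models for $0<\beta<1$, and determining how the constants in Theorem 2 depend on $K$, remain open.
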